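# The φ-divergence proximal method for monotone complementarity problems: a necessary and sufficient condition on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** – We study the proximal point method with a φ-divergence for the complementarity problem of a maximal monotone operator in $\mathbf R^n$ whose domain meets the open positive orthant. We show that the method converges to a solution for all solvable problems of this kind, all positive starting points and all bounded regularization parameters if and only if $1-1/t\le\varphi'(t)/\varphi''(1)\le\log t$ for all $t>0$. Under these inequalities no paramonotonicity, pseudomonotonicity or local boundedness of the operator is needed, and the parameters may grow like $\sqrt{k\log k}$. Neither exponent in this growth rate can be increased. If one of the inequalities fails at a single point, the method cycles on an affine, strongly monotone problem in the plane, with parameters taking at most two values.

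**Keywords:** Complementarity problem, maximal monotone operators, interior proximal methods, φ-divergences.

## 1. INTRODUCTION

Let $T:\mathbf R^n\to\mathcal P(\mathbf R^n)$ be a maximal monotone operator with domain $D(T)$. The complementarity problem NCP($T$) asks for a point $z$ and a vector $u\in T(z)$ with

$$z\ge0,\qquad u\ge0,\qquad\langle u,z\rangle=0 .$$

We write $S^*$ for the set of such points $z$. Throughout the paper we assume that

$$D(T)\cap\mathbf R^n_{++}\neq\emptyset. \tag{1}$$

The classical proximal point method [15] replaces this problem by a sequence of quadratically regularized complementarity problems. If the quadratic term is replaced by a φ-divergence $d_\varphi(x,y)=\sum_jy_j\varphi(x_j/y_j)$, the iteration becomes

$$0\in T(x^{k+1})+\lambda_k\nabla_xd_\varphi(x^{k+1},x^k), \tag{2}$$

and the sign constraints disappear from the subproblems. The price is a harder convergence analysis, because the steps can be short merely because the iterates are close to the boundary.

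For convex minimization, (2) was studied in [8, 9, 17]. Convergence is known there for the class $\Phi_4$ of kernels with

$$1-\frac1t\le\frac{\varphi'(t)}{\varphi''(1)}\le\log t\qquad\text{for all }t>0. \tag{3}$$

For monotone operators, Auslender and Haddou [1] treated the Kullback–Leibler kernel under a strictness condition on $T$. Our starting point is the theorem of Burachik and Iusem [5, Th. 5], which states that $\{x^k\}$ converges to a solution if $S^*\ne\emptyset$ and is unbounded otherwise. In addition to (1), it assumes that:

- $T$ is paramonotone, is pseudomonotone in the sense of Brézis and Browder, and has closed domain;
- $\varphi$ belongs to a proper subclass $\Phi_5$ of $\Phi_4$;
- $\{\lambda_k\}$ is bounded;
- either $\varphi'$ is onto, or the gap function is finite on $D(T)\cap\mathbf R^n_+$.

Paramonotonicity excludes, for instance, nonzero skew-symmetric operators, such as those arising from primal-dual linear programs. The class $\Phi_5$ excludes the logarithmic kernel $t-\log t-1$. The extension to $\Phi_4$ is left open in [5, Sect. 6].

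Later work removed some of these hypotheses for other regularizations. Auslender, Teboulle and Ben-Tiba [2] dispensed with paramonotonicity by means of the logarithmic-quadratic distance, which is not a φ-divergence. Solodov and Svaiter [16] eliminated pseudomonotonicity for Bregman distances and paramonotone operators. Burachik and Dutta [4] analyzed, without paramonotonicity, inexact methods that cover double regularizations and the entropic Bregman distance. Recently Orabona [12] proved convergence of the optimistic multiplicative weights method, with a small constant step, for smooth convex-concave problems on simplices.

Up to a factor, the only φ-divergence that is a Bregman distance is the Kullback–Leibler one, since being one forces $\varphi'(st)=\varphi'(s)+\varphi'(t)$. We claim no priority for that particular kernel with bounded parameters. Our purpose is to determine all the kernels for which (2) works, and how fast $\lambda_k$ may grow. We prove three facts.

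1. If $\varphi\in\Phi_4$, $\lambda_k=O(\sqrt{k\log k})$ and $S^*\neq\emptyset$, then the sequence is well defined and converges to a solution. Only maximal monotonicity and (1) are required of $T$ (Theorems 1 and 2).
2. If $\varphi\notin\Phi_4$, then the method has a nonconstant periodic orbit for some affine, strongly monotone $T$ in $\mathbf R^2$ and some periodic parameters (Theorem 3). Thus (3) is necessary even for operators satisfying all the hypotheses of [5].
3. If $\varphi\in\Phi_4$ and $\sum_k\lambda_k^{-2}<\infty$, then the method fails on a fixed planar problem (Proposition 2). Hence, for $\lambda_k$ of order $k^p(\log k)^q$, the exact condition is $\sum_k\lambda_k^{-2}=\infty$, as it is for the quadratic method by the theorem of Brézis and Lions [3].

As in [5, 8], we use the Kullback–Leibler divergence as a Lyapunov function. The averaging in Lemma 4 is the classical ergodic argument (cf. [3]). An estimate of $\langle T(x),w-x\rangle$ by a sum of vanishing coordinates of $x$ appears, for Lipschitz operators, in [12, Lemma 9]. There the sum is controlled by the decrease of the Lyapunov function. This is not possible on all of $\Phi_4$: for the logarithmic kernel, the relevant term of the decrease is identically zero. Instead, we average the iterates over time intervals of several lengths, one for each slowly vanishing coordinate, and remove these coordinates from the estimate one at a time.

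## 2. φ-DIVERGENCES

Let $\Phi$ be the set of strictly convex, twice continuously differentiable functions $\varphi:\mathbf R_{++}\to\mathbf R_+$ with $\varphi(1)=\varphi'(1)=0$ and $\alpha:=\varphi''(1)>0$. The associated divergences $d_\varphi$ go back to Csiszár [7]. For $\varphi\in\Phi$ we put

$$g(t)=\frac{\varphi'(t)}{\alpha},\qquad a(t)=\log t-g(t),\qquad b(t)=g(t)-1+\frac1t .$$

The function $g$ is strictly increasing, with $g(1)=0$ and $g'(1)=1$. The functions $a$ and $b$ vanish at $1$ together with their derivatives, and

$$a(t)+b(t)=\log t-1+1/t. \tag{4}$$

On every compact subset of $\mathbf R_{++}$, the right side of (4) lies between two positive multiples of $\log^2t$.

DEFINITION 1 (cf. [5]): *A kernel $\varphi\in\Phi$ belongs to $\Phi_4$ if $a\ge0$ and $b\ge0$, that is, if (3) holds. It is boundary coercive if $g(t)\to-\infty$ as $t\to0^+$. It is zone coercive if, moreover, $g(t)\to+\infty$ as $t\to+\infty$.*

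Every kernel in $\Phi_4$ is boundary coercive.

*Example 1:* Let $g(t)=(t^p-1)/p$, read as $\log t$ for $p=0$. For $t\ne1$ this expression is strictly increasing in $p$, so the kernel is in $\Phi_4$ exactly when $-1\le p\le0$. The values $p=0,-\frac12,-1$ correspond to

$$\psi(t)=t\log t-t+1,\qquad(\sqrt t-1)^2,\qquad t-\log t-1 .$$

For the last kernel, $b\equiv0$. The boundary coercive kernel $(t-1)^2/t$ and the zone coercive kernel $\psi(t)+(t-1)^2$ are not in $\Phi_4$.

With $0\log0=0$, the Kullback–Leibler divergence $d_\psi(w,x)=\sum_j[w_j\log(w_j/x_j)+x_j-w_j]$ is defined for $w\ge0$ and $x>0$.

LEMMA 1: *Let $w\in\mathbf R^n_+$ and $x\in\mathbf R^n_{++}$.*

*i) If all coordinates of $w$ and $x$ are at most $B$, then $\|w-x\|^2\le2B\,d_\psi(w,x)$.*

*ii) $d_\psi(w,x)\le\sum_j(w_j-x_j)^2/x_j$.*

*iii) On each sublevel set of $d_\psi(w,\cdot)$, the vector $x$ is bounded, and $x_j$ is bounded away from $0$ whenever $w_j>0$.*

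*Proof:* Item (i) follows from Taylor's formula, because $(s\log s)''\ge1/B$ on $(0,B]$. Item (ii) follows from $\log s\le s-1$. For (iii), each summand of $d_\psi(w,x)$ is nonnegative and tends to $\infty$ as $x_j\to\infty$. If $w_j>0$, it also tends to $\infty$ as $x_j\to0$. □

## 3. MONOTONE OPERATORS AND THE GAP FUNCTION

We use the following standard facts.

- A maximal monotone operator $T_1$ has closed graph, and $T_1+\delta\,\mathrm{Id}$ is onto for every $\delta>0$ [11].
- The subdifferential of a closed proper convex function is maximal monotone [13].
- The sum of two maximal monotone operators $T_1,T_2$ is maximal monotone if $D(T_1)\cap\operatorname{int}D(T_2)\neq\emptyset$ [14].

The gap function is

$$h(p)=\sup\{\langle v,p-q\rangle\mid q\in\mathbf R^n_+,\ v\in T(q)\}.$$

LEMMA 2 (cf. [5, Lemma 6]): *$S^*=\{p\in\mathbf R^n_+\mid h(p)\le0\}$. In particular, $S^*$ is closed and convex.*

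*Proof:* Let $N$ be the normal cone operator of $\mathbf R^n_+$. By (1), $T+N$ is maximal monotone, and its set of zeroes is $S^*$. For $p\ge0$, the inequality $h(p)\le0$ says that $(p,0)$ is monotonically related to the graph of $T+N$. By maximality, this is equivalent to $0\in(T+N)(p)$. □

## 4. STATEMENT OF THE ALGORITHM

Fix $\varphi\in\Phi$ and a sequence of positive numbers $\{\lambda_k\}_{k\ge0}$. The algorithm, called GPPA as in [5], is the following.

i) **Initialization:** Choose $x^0\in\mathbf R^n_{++}$.

ii) **Iterative step:** Given $x^k$, find $x^{k+1}\in\mathbf R^n_{++}$ satisfying (2).

Since $\nabla_xd_\varphi(\cdot,x^k)$ is strictly monotone, there is at most one such $x^{k+1}$. We use no stopping rule: if an iterate belongs to $S^*$, it is a zero of $T$ and the sequence is constant from then on.

For $k\ge1$ put $\gamma_k=1/(\alpha\lambda_{k-1})$ and $t^k_j=x^k_j/x^{k-1}_j$. Then the iteration reads

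$$g(t^k_j)=-\gamma_ku^k_j\quad(1\le j\le n),\qquad u^k\in T(x^k). \tag{5}$$

The next identity is a rearrangement of [5, (31)].

LEMMA 3: *For every $\varphi\in\Phi$ and $w\in\mathbf R^n_+$, a step (5) satisfies*

$$d_\psi(w,x^{k-1})-d_\psi(w,x^k)=\gamma_k\langle u^k,x^k-w\rangle+\sum_j\big[w_ja(t^k_j)+x^k_jb(t^k_j)\big]. \tag{6}$$

*Proof:* The left side equals $\sum_j[w_j\log t^k_j-x^k_j(1-1/t^k_j)]$. Substitute $\log t=g(t)+a(t)$ and $1-1/t=g(t)-b(t)$, and use (5). □

## 5. WELLDEFINEDNESS OF THE SEQUENCE

Solvability of subproblems of this type is studied in [5, 6]. We include a short proof of the version we need, in which $h$ has to be finite at one point only.

THEOREM 1: *Let $\varphi\in\Phi$ be boundary coercive. Suppose that $\varphi$ is zone coercive, or that $h(p)<\infty$ for some $p\in\mathbf R^n_+$. Then GPPA generates a unique infinite sequence. In particular, this is the case if $\varphi\in\Phi_4$ and $S^*\ne\emptyset$.*

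*Proof:* Given $x^k>0$, let $f$ be the closed convex extension of $\lambda_kd_\varphi(\cdot,x^k)$. By boundary coerciveness, $\partial f$ has domain $\mathbf R^n_{++}$ [13, Th. 26.1]. By (1), $T+\partial f$ is maximal monotone. So for each $\delta\in(0,1)$ there are $x_\delta>0$ and $u_\delta\in T(x_\delta)$ with

$$u_\delta+\nabla f(x_\delta)+\delta x_\delta=0 .$$

The graph of $T+\partial f$ is closed, so it suffices to show that $x_\delta$ stays bounded as $\delta\to0$.

For $t_0>1$ we have $\varphi(t)\ge\varphi'(t_0)(t-t_0)$. Hence $f(x)\ge c\|x\|-C$ with $c=\lambda_k\varphi'(t_0)>0$ and some constant $C$. Take $q\in D(T)\cap\mathbf R^n_{++}$ and $v\in T(q)$.

Suppose that $h(p)<\infty$. Choose $\theta\in(0,1)$ with $\theta\|v\|<c$, and let $p_\theta=(1-\theta)p+\theta q>0$. By convexity of $f$, the definition of $h$ and monotonicity,

$$f(x_\delta)-f(p_\theta)\le\langle u_\delta+\delta x_\delta,p_\theta-x_\delta\rangle\le(1-\theta)h(p)+\theta\langle v,q-x_\delta\rangle+\tfrac14\|p_\theta\|^2 .$$

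Therefore $(c-\theta\|v\|)\|x_\delta\|$ is bounded.

If $\varphi$ is zone coercive, choose $t_0$ with $c>\|v\|$ and argue in the same way with $\theta=1$ and $p_\theta=q$, omitting the term with $h$. The last assertion follows from Lemma 2. □

*Remark 1:* If $S^*=\emptyset$, the iterates need not exist. An example is $n=1$, $T\equiv-1$, $\varphi(t)=t-\log t-1$ and $\lambda_0=1$.

## 6. CONVERGENCE RESULTS

In this section $\varphi\in\Phi_4$, $\{x^k\}$ is an infinite sequence generated by GPPA, and

$$\lambda_k=O\big(\sqrt{k\log k}\,\big)\qquad(k\to\infty). \tag{7}$$

It is convenient to work with a continuous time variable. Put $\Gamma_0=0$ and $\Gamma_k=\gamma_1+\dots+\gamma_k$. For $s\in(\Gamma_{k-1},\Gamma_k]$ define

$$x(s)=x^k,\qquad u(s)=u^k,\qquad\gamma(s)=\gamma_k .$$

By (7), there are $c_0,c_1>0$ such that $\gamma_k\ge c_0/\sqrt{k\log k}$ and $\Gamma_{k-1}\ge c_1\sqrt{k/\log k}$ for large $k$. Hence $\Gamma_k\to\infty$. Also, $s\log s\ge\frac{c_1}3\sqrt{k\log k}$ on $(\Gamma_{k-1},\Gamma_k]$ for large $k$. So, for some $c>0$,

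$$\gamma(s)\ge\frac{c}{s\log s}\qquad\text{for all large }s. \tag{8}$$

Let $y_j(\cdot)$ and $m(\cdot)$ be the continuous functions which are affine on each $[\Gamma_{k-1},\Gamma_k]$ and satisfy

$$y_j(\Gamma_k)=-\log x^k_j,\qquad m(\Gamma_k)=\sum_jx^k_j .$$

By (3) and (5), $-\log t^k_j\le\gamma_ku^k_j$ and $x^k_j-x^{k-1}_j\le-\gamma_kx^k_ju^k_j$. Thus, away from the points $\Gamma_k$,

$$y'(s)\le u(s),\qquad m'(s)\le-\langle u(s),x(s)\rangle, \tag{9}$$

where the first inequality is componentwise. For $w\ge0$ let

$$E(w,s)=m(s)+\langle w,y(s)\rangle+\sum_j(w_j\log w_j-w_j).$$

This is the piecewise affine interpolant of the values $E(w,\Gamma_k)=d_\psi(w,x^k)$, so $E\ge0$. By (9),

$$E(w,s)-E(w,r)\le\int_r^s\langle u(\tau),w-x(\tau)\rangle\,d\tau\qquad(0\le r\le s). \tag{10}$$

Finally, let $X(s)=\int_0^sx(\tau)\,d\tau$ and $\bar x(s)=X(s)/s$.

LEMMA 4: *Every cluster point of $\bar x(s)$ as $s\to\infty$ belongs to $S^*$.*

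*Proof:* Let $q\ge0$ and $v\in T(q)$. By monotonicity and (10),

$$\langle v,\bar x(s)-q\rangle\le\frac1s\int_0^s\langle u,x-q\rangle\,d\tau\le\frac{d_\psi(q,x^0)}{s}.$$

Let $s\to\infty$ and apply Lemma 2. □

From here to the end of Lemma 10 we assume that $S^*\ne\emptyset$. Since $S^*$ is convex, there is $z\in S^*$ whose support $I$ contains the support of every solution. Let $J=\{1,\dots,n\}\setminus I$; either set may be empty. The subscripts $I$ and $J$ denote the corresponding subvectors.

LEMMA 5: *The following statements hold.*

*i) $E(z',\cdot)$ is nonincreasing for every $z'\in S^*$.*

*ii) There are $B,\beta>0$ such that, for all $k$, $x^k\in(0,B]^n$ and $x^k_j\ge\beta$ for $j\in I$. In particular, $m$ and $y_I$ are bounded, and every $y_j$ is bounded below.*

*iii) $\int_0^\infty\gamma(s)\|y_I'(s)\|^2ds<\infty$.*

*iv) As $s\to\infty$, $y_j(s)+\log x_j(s)\to0$ for $j\in I$, and $E(w,s)-d_\psi(w,x(s))\to0$ for every $w\ge0$ with $w_J=0$.*

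*v) $\bar x_J(s)\to0$ as $s\to\infty$.*

*Proof:* By Lemma 2, $\langle u^k,x^k-z'\rangle\ge0$ for $z'\in S^*$. So (i) follows from (10), and (ii) follows from (i) and Lemma 1(iii).

Sum (6) over $k$ with $w=z$. All terms are nonnegative, and for $j\in I$,

$$z_ja(t^k_j)+x^k_jb(t^k_j)\ge\min\{z_j,\beta\}\big(a(t^k_j)+b(t^k_j)\big),\qquad t^k_j\in[\beta/B,B/\beta].$$

By (4), $\sum_k\sum_{j\in I}\log^2t^k_j<\infty$. This sum is the integral in (iii).

In particular, the increments of $y_I$ over $[\Gamma_{k-1},\Gamma_k]$ tend to $0$. The same is true of the increments of the convergent function $E(z,\cdot)$, and hence of those of $m$. This gives (iv).

Item (v) follows from (ii), Lemma 4 and the definition of $I$. □

We split $J$ into

$$J_0=\{j\in J\mid X_j\text{ is bounded}\},\qquad J_1=J\setminus J_0 .$$

The coordinates in $J_0$ will only produce integrable errors. The next lemma limits how small a coordinate in $J_1$ can become, in terms of its own average.

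LEMMA 6: *If $j\in J_1$, then $\bar x_j(s)\,y_j(s)\to0$ as $s\to\infty$.*

*Proof:* By Lemma 5(ii),(v), the lower limit is nonnegative. Let $L\in[0,\infty]$ be the upper limit. Choose $s_\nu\to\infty$ along which it is attained and $\bar x(s_\nu)$ converges to some $z'$. By Lemma 4, $z'\in S^*$.

Fix $r>0$. For $s>r$ let $w=(X(s)-X(r))/(s-r)$. Symmetrizing the double integral and using monotonicity,

$$\int_r^s\langle u,w-x\rangle\,d\tau=-\frac1{2(s-r)}\int_r^s\!\!\int_r^s\langle u(\tau)-u(\sigma),x(\tau)-x(\sigma)\rangle\,d\sigma\,d\tau\le0 .$$

By (10), $E(w,s)\le E(w,r)$, that is,

$$\sum_{i\in J}w_i\big(y_i(s)-y_i(r)\big)\le m(r)-m(s)+\langle w_I,y_I(r)-y_I(s)\rangle. \tag{11}$$

Take $s=s_\nu$ and let $\nu\to\infty$, so that $w\to z'$. Since $y_I$ is bounded and $z'_J=0$, the right side of (11) converges to $E(z',r)-\lim_{s\to\infty}E(z',s)$.

Each term on the left has nonnegative lower limit, because $0\le w_i\to0$ and $y_i$ is bounded below. Since $X_j(s)\to\infty$, we have $w_j/\bar x_j(s_\nu)\to1$, so the term with $i=j$ tends to $L$. Therefore

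$$L\le E(z',r)-\lim_{s\to\infty}E(z',s).$$

The point $z'$ does not depend on $r$. Letting $r\to\infty$ gives $L=0$. □

We now select the time intervals on which the sequence will be examined.

LEMMA 7: *There are powers of two $R_\nu\to\infty$ and an enumeration $j_1,\dots,j_e$ of $J_1$ such that:*

*i) $X_j(2R_\nu)\le4^nX_j(R_\nu)$ for all $j$ and $\nu$;*

*ii) $R_\nu^{-1}\int_{R_\nu}^{2R_\nu}\|y_I'\|^2ds\to0$;*

*iii) $X_{j_1}(R_\nu)\ge\dots\ge X_{j_e}(R_\nu)$ for all $\nu$.*

*Proof:* The function $\Pi(s)=\prod_{j=1}^nX_j(s)$ is positive and nondecreasing for $s>0$, and $\Pi(s)\le(Bs)^n$. Let $\mathcal D$ be the set of integers $i\ge1$ with $\Pi(2^{i+1})\le4^n\Pi(2^i)$. If $\ell$ of the integers $1,\dots,N$ are not in $\mathcal D$, then

$$4^{n\ell}\,\Pi(2)\le\Pi(2^{N+1})\le B^n2^{n(N+1)},$$

so $\ell\le N/2+O(1)$. It follows that $\sum_{i\in\mathcal D}1/i=\infty$. Each $X_j$ is nondecreasing, so the inequality in (i) holds at $2^i$ whenever $i\in\mathcal D$.

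Let $\epsilon_i$ be the mean of $\|y_I'\|^2$ over $[2^i,2^{i+1}]$. By (8) and Lemma 5(iii), $\sum_i\epsilon_i/i<\infty$. Hence $\epsilon_i\to0$ along an infinite subset of $\mathcal D$, which gives (ii). A further subsequence satisfies (iii). □

The numbers $R_\nu$ are fixed from now on, and $M_\nu[f]$ denotes the mean of a function $f$ over $[R_\nu,2R_\nu]$. Given positive integers $N_\nu$, we divide this interval into $N_\nu$ *windows* of length $\ell_\nu=R_\nu/N_\nu$. We write $\hat f$ for the function which, on each window, is equal to the mean of $f$ over that window. The integers $N_\nu$ will be chosen in several different ways.

DEFINITION 2: *For $F\subset J$, let $Z_F$ be the set of $w\in\mathbf R^n_+$ with $w_J=0$ for which there is $C\ge0$ such that*

$$\langle u^k,w-x^k\rangle\le C\sum_{j\in F}x^k_j\qquad\text{for all }k\ge1. \tag{12}$$

*We call $F$ admissible if $M_\nu[\operatorname{dist}(x(\cdot),Z_F)]\to0$.*

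Note that $Z_F\supset S^*$, so $Z_F\neq\emptyset$. Our goal is to show that $J_0$ is admissible. The next lemma shows that averages over long windows are close to $Z_F$. The one after it shows that, over short windows, the iterates are close to their averages.

LEMMA 8: *Let $F\subset J$. Suppose that $\ell_\nu\to\infty$ and that*

$$\frac1{\ell_\nu}\max_{R_\nu\le s\le2R_\nu}|y_j(s)|\to0\qquad\text{for every }j\in J\setminus F. \tag{13}$$

*Then $M_\nu[\operatorname{dist}(\hat x,Z_F)]\to0$.*

*Proof:* Since $y_I$ is bounded, (13) holds for all $j\notin F$. On a window $[r,r+\ell_\nu]$, the inequalities (9) and $\langle u,x\rangle\ge\langle u,z\rangle$ give

$$\hat u\ge\frac{y(r+\ell_\nu)-y(r)}{\ell_\nu},\qquad\langle\hat u,z\rangle\le\widehat{\langle u,x\rangle}\le\frac{m(r)-m(r+\ell_\nu)}{\ell_\nu}.$$

Consequently, uniformly over the windows,

$$\hat u_j\ge-o(1)\quad(j\notin F),\qquad\widehat{\langle u,x\rangle}=o(1). \tag{14}$$

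For $k\ge1$ put $G_k(s)=\langle u^k-u(s),x^k-x(s)\rangle\ge0$. By (10) with $w=x^k$,

$$\int_0^sG_k\,d\tau\le\int_0^s\langle u^k,x^k-x(\tau)\rangle\,d\tau+d_\psi(x^k,x^0).$$

So $M_\nu[G_k]$ is bounded in $\nu$ for each fixed $k$. Also, by (14), for each fixed $k$,

$$0\le\hat G_k=\langle u^k,x^k-\hat x\rangle-\langle\hat u,x^k\rangle+o(1). \tag{15}$$

Let $\mathcal L$ be the linear span of $\{x^k\mid k\ge1\}$, and $P$ the orthogonal projection onto $\mathcal L$. Choose a basis $x^{k_1},\dots,x^{k_d}$ of $\mathcal L$. Put $G=\sum_iG_{k_i}$, and take $C_0$ with $M_\nu[G]\le C_0$ for all $\nu$. By Lemma 5(v), $M_\nu[\|x_J\|]\to0$, so we can choose positive $\eta_\nu\to0$ with $M_\nu[\|x_J\|]\le\eta_\nu^2$.

Fix $\kappa>C_0$. Call a window *good* if $\hat G\le\kappa$ and $\|\hat x_J\|\le\eta_\nu$ on it. By Markov's inequality, the proportion of windows which are not good is at most $C_0/\kappa+\eta_\nu$.

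Consider any sequence of good windows with $\nu\to\infty$. By (15), the numbers $\langle\hat u,x^{k_i}\rangle$ are bounded along it, so $P\hat u$ is bounded. Passing to a subsequence, we may assume that $\hat x\to w$ and $P\hat u\to\zeta$. Clearly $w\ge0$ and $w_J=0$.

Let $K=\{v\in\mathbf R^n\mid v_j\ge0\text{ for }j\notin F\}$. By (14), $\operatorname{dist}(\hat u,K)\to0$, so $\zeta$ lies in the closure of $P(K)$. The cone $P(K)$ is finitely generated, hence closed. Therefore $\zeta=Pv$ for some $v\in K$. Since every $x^k$ with $k\ge1$ lies in $\mathcal L$, taking limits in (15) gives

$$\langle u^k,w-x^k\rangle\le-\langle v,x^k\rangle\le\|v\|\sum_{j\in F}x^k_j\qquad\text{for all }k\ge1 .$$

Thus $w\in Z_F$.

It follows that $\operatorname{dist}(\hat x,Z_F)\to0$ uniformly over the good windows. On the other windows this distance is bounded by a constant $C_1$ independent of $\kappa$. Hence $\limsup_\nu M_\nu[\operatorname{dist}(\hat x,Z_F)]\le C_1C_0/\kappa$. Now let $\kappa\to\infty$. □

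LEMMA 9: *Suppose that $F$ is admissible and that $X_j(R_\nu)/N_\nu\to0$ for every $j\in F$. Then $M_\nu[\|x-\hat x\|]\to0$.*

*Proof:* Fix $\eta\in(0,1)$, and choose a finite $\eta$-net $\mathcal N$ contained in $Z_F\cap[0,B+1]^n$. Let $C_\eta$ be a constant for which (12) holds for all $w\in\mathcal N$. For a window $W$ put $\rho_W=\int_W\sum_{j\in F}x_j\,ds$. Below, $C$ denotes constants independent of $\eta$ and $\nu$.

Let $r<s$ belong to $W$, and suppose that $\operatorname{dist}(x(r),Z_F)<\eta$. There is $w\in\mathcal N$ with $\|w-x(r)\|\le2\eta$. Since $w_J=0$, Lemmas 1(ii) and 5(ii) give $d_\psi(w,x(r))\le C\eta$. By (10), (12) and Lemma 5(iv),

$$d_\psi(w,x(s))\le C\eta+C_\eta\rho_W+o(1).$$

The term $o(1)$ is uniform in $W$, $r$ and $s$, because $\mathcal N$ is finite. By Lemma 1(i) and the triangle inequality,

$$\|x(s)-x(r)\|^2\le C(\eta+C_\eta\rho_W)+o(1). \tag{16}$$

The times $r$ with $\operatorname{dist}(x(r),Z_F)\ge\eta$ occupy a proportion $o(1)$ of $[R_\nu,2R_\nu]$, because $F$ is admissible. For these times we use the bound $\|x(s)-x(r)\|^2\le nB^2$. Therefore

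$$M_\nu[\|x-\hat x\|^2]=\frac1{N_\nu}\sum_W\frac1{\ell_\nu^2}\iint_{\substack{r,s\in W\\ r<s}}\|x(s)-x(r)\|^2\,dr\,ds\le C\eta+\frac{CC_\eta}{N_\nu}\sum_{j\in F}X_j(2R_\nu)+o(1).$$

The middle term on the right tends to $0$ by Lemma 7(i). Let $\nu\to\infty$ and then $\eta\to0$. □

LEMMA 10: *The set $J_0$ is admissible.*

*Proof:* Put $F_0=J$ and $F_i=J\setminus\{j_1,\dots,j_i\}$, so that $F_e=J_0$. We prove by induction that each $F_i$ is admissible. By Lemma 8 and the triangle inequality, it suffices to find windows such that

$$\ell_\nu\to\infty,\qquad\text{(13) holds for }F=F_i,\qquad M_\nu[\|x-\hat x\|]\to0. \tag{17}$$

Let $i=0$. Then (13) is void. By Lemma 7(ii), $M_\nu[\|y_I'\|]\to0$. Choose powers of two $\ell_\nu\le R_\nu$ which tend to infinity so slowly that $\ell_\nu M_\nu[\|y_I'\|]\to0$. By Lemma 5(ii),(iv), for $r,s$ in the same window $W$,

$$\|x_I(s)-x_I(r)\|\le B\int_W\|y_I'\|\,d\tau+o(1).$$

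Averaging, we obtain $M_\nu[\|x_I-\hat x_I\|]\le B\ell_\nu M_\nu[\|y_I'\|]+o(1)\to0$. Moreover, $M_\nu[\|x_J-\hat x_J\|]\le2M_\nu[\|x_J\|]\to0$. So (17) holds.

Now let $1\le i\le e$, and suppose that $F_{i-1}$ is admissible. Put

$$A_\nu=X_{j_i}(R_\nu),\qquad\delta_\nu=\max_{j\in J_1}\ \sup_{s\ge R_\nu}\ \bar x_j(s)|y_j(s)| .$$

Then $A_\nu\to\infty$ because $j_i\in J_1$. Also $A_\nu/R_\nu\to0$ by Lemma 5(v), and $\delta_\nu\to0$ by Lemma 6. Define

$$\theta_\nu=(\delta_\nu+A_\nu/R_\nu)^{-1/2},\qquad N_\nu=\lceil\theta_\nu A_\nu\rceil .$$

We have $\theta_\nu\to\infty$, $\theta_\nu\delta_\nu\to0$ and $\theta_\nu A_\nu/R_\nu\to0$. For large $\nu$, $N_\nu\le2\theta_\nu A_\nu$, so $\ell_\nu\to\infty$.

If $j\in F_{i-1}$, then either $j\in J_0$ or $j=j_l$ with $l\ge i$. In both cases $X_j(R_\nu)\le A_\nu$ for large $\nu$, and so $X_j(R_\nu)/N_\nu\le1/\theta_\nu\to0$. Lemma 9, applied to $F_{i-1}$, gives $M_\nu[\|x-\hat x\|]\to0$.

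If $j\in J\setminus F_i$, then $j=j_l$ with $l\le i$, so $X_j(R_\nu)\ge A_\nu$. For $s\in[R_\nu,2R_\nu]$ we get

$$A_\nu|y_j(s)|\le X_j(s)|y_j(s)|\le2R_\nu\delta_\nu .$$

Hence $|y_j(s)|/\ell_\nu\le2\delta_\nu N_\nu/A_\nu\le4\theta_\nu\delta_\nu\to0$. This is (13) for $F_i$, and (17) follows. □

We can now prove the convergence theorem.

THEOREM 2: *Let $T$ be maximal monotone and satisfy (1). Let $\varphi\in\Phi_4$, let $\{\lambda_k\}$ satisfy (7), and let $x^0\in\mathbf R^n_{++}$.*

*i) If $S^*\neq\emptyset$, then GPPA generates a unique sequence, and it converges to a point of $S^*$.*

*ii) If $S^*=\emptyset$ and all the iterates exist, then $\{x^k\}$ is unbounded; in fact, $\|\bar x(s)\|\to\infty$.*

*Proof:* Item (ii) follows from Lemma 4. In case (i), the sequence exists by Theorem 1.

Let $w\in Z_{J_0}$. By (10) and (12), $E(w,s)-C\sum_{j\in J_0}X_j(s)$ is nonincreasing. It is bounded below by the definition of $J_0$, and each $X_j$ with $j\in J_0$ has a finite limit. Hence $E(w,s)$ converges as $s\to\infty$.

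By Lemma 10, $\{x^k\}$ has a cluster point $x^*$ in the closure of $Z_{J_0}$. In particular, $x^*_J=0$. Since $y_I$ is bounded, $E(w,\cdot)\to E(x^*,\cdot)$ uniformly as $w\to x^*$ within $Z_{J_0}$. Therefore $d_\psi(x^*,x^k)=E(x^*,\Gamma_k)$ converges as well.

By Lemmas 1(ii) and 5(ii), $d_\psi(x^*,x^k)\to0$ along any subsequence converging to $x^*$. So the whole sequence $d_\psi(x^*,x^k)$ tends to $0$, and $x^k\to x^*$ by Lemma 1(i). Finally $\bar x(s)\to x^*$, and Lemma 4 gives $x^*\in S^*$. □

*Remark 2:* Theorems 1 and 2 contain [5, Th. 5]. Indeed, $\Phi_5\subset\Phi_4$, bounded parameters satisfy (7), and each of the two existence hypotheses of [5] implies that of Theorem 1.

## 7. SHARPNESS OF THE ASSUMPTIONS

In this section $n=2$, and $A(p_1,p_2)=(-p_2,p_1)$ is the rotation by a right angle. We begin with the kernel. If (3) fails, one suitably placed step increases the divergence from the solution. We complete that step to a closed orbit by many short steps, which follow a perturbed Lotka–Volterra flow.

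THEOREM 3: *Let $\varphi\in\Phi\setminus\Phi_4$ and $\tilde\lambda>0$. There exist an affine, strongly monotone operator $T:\mathbf R^2\to\mathbf R^2$ with a zero $z\in\mathbf R^2_{++}$, a periodic sequence $\{\lambda_k\}\subset(0,\tilde\lambda]$ taking at most two values, and a point $x^0\in\mathbf R^2_{++}$, for which the sequence generated by GPPA exists and is periodic and nonconstant.*

*Proof:* We look for an operator of the form $T_\varepsilon(x)=(A+\varepsilon\,\mathrm{Id})(x-z)$ with $\varepsilon>0$. Multiplying $T$ and all the $\lambda_k$ by the same positive number does not change the iterates, so we may ignore $\tilde\lambda$.

*Step 1. A step that moves away from the solution.* There is $t_1\ne1$ with $a(t_1)<0$ or $b(t_1)<0$. Hence there are $z_1,p_1>0$ with

$$z_1a(t_1)+p_1b(t_1)<0 .$$

For large $\mu$, define

$$z_2=\mu,\qquad\sigma=\frac{2|g(t_1)|}\mu,\qquad p_2=\mu+\frac{g(t_1)}\sigma\in\Big\{\frac\mu2,\frac{3\mu}2\Big\},\qquad t_2=g^{-1}\big(-\sigma(p_1-z_1)\big).$$

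Since $t_2=1+O(1/\mu)$, both $a(t_2)$ and $b(t_2)$ are $o(1/\mu)$. So $z_2a(t_2)+p_2b(t_2)\to0$. Fix $\mu$ so large that $\sum_{j=1}^2[z_ja(t_j)+p_jb(t_j)]<0$.

Let $q=(p_1/t_1,p_2/t_2)$. By construction $g(t_j)=-\sigma(T_0(p))_j$ for $j=1,2$. Thus $q\mapsto p$ is a step (5) for $T_0$ with $\gamma_k=\sigma$. We have $q\ne z$, because the only step from $z$ leads to $z$, whereas $t_1\ne1$. Since $\langle T_0(p),p-z\rangle=0$, Lemma 3 gives

$$0<d_\psi(z,q)<d_\psi(z,p). \tag{18}$$

*Step 2. Logarithmic coordinates.* Put $\xi_j=\log(x_j/z_j)$ and

$$H(\xi)=d_\psi(z,x)=\sum_jz_j(e^{\xi_j}-1-\xi_j).$$

Then $\nabla H(\xi)=x-z$. The function $H$ has compact sublevel sets, and $\langle\xi,\nabla H(\xi)\rangle>0$ for $\xi\ne0$. In particular, $H$ is strictly increasing along each ray from the origin.

Let $\Theta(v)$ be the vector with components $-\log g^{-1}(-v_j)$. The map $\Theta$ is defined and continuous on an open set containing $0$, and $\Theta(v)=v+o(\|v\|)$ as $v\to0$. The passage from $\xi$ to $\xi'$ is a step (5) for $T_\varepsilon$ with $\gamma_k=\gamma$ exactly when

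$$\xi=\xi'+\Theta\big(\gamma(A+\varepsilon\,\mathrm{Id})\nabla H(\xi')\big). \tag{19}$$

Thus the iteration is explicit when it is run backwards.

Let $\xi^+$ correspond to $p$, and put $H_1=H(\xi^+)$. For small $\varepsilon\ge0$ define

$$\xi^-(\varepsilon)=\xi^++\Theta\big(\sigma(A+\varepsilon\,\mathrm{Id})\nabla H(\xi^+)\big).$$

The point $\xi^-(0)$ corresponds to $q$. By (18) and continuity, there are $\varepsilon_0,H_0>0$ such that $H_0\le H(\xi^-(\varepsilon))<H_1$ for $0\le\varepsilon\le\varepsilon_0$.

*Step 3. The limiting flow.* Take a smooth function $\chi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,H_1+1]$ and to $0$ on $[H_1+2,\infty)$. Let $\xi(\varepsilon,\tau)$ solve

$$\frac{d\xi}{d\tau}=V_\varepsilon(\xi):=A\nabla H(\xi)+\varepsilon\chi(H(\xi))\nabla H(\xi),\qquad\xi(\varepsilon,0)=\xi^-(\varepsilon).$$

Along the solution, $dH/d\tau=\varepsilon\chi(H)\|\nabla H\|^2\ge0$. So the solution exists for all $\tau\ge0$ and stays in the compact set $\mathcal K=\{H_0\le H\le H_1+2\}$, which does not contain $0$.

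The angular velocity is $\langle A\xi,V_\varepsilon(\xi)\rangle/\|\xi\|^2$. For $\varepsilon=0$ it equals $\langle\xi,\nabla H(\xi)\rangle/\|\xi\|^2>0$. After decreasing $\varepsilon_0$, it is bounded below by a positive constant on $\mathcal K$ for all $\varepsilon\in[0,\varepsilon_0]$. Let $\omega(\varepsilon,\tau)$ be a polar angle of $\xi(\varepsilon,\tau)$, chosen continuously in $(\varepsilon,\tau)$.

We now make three choices, in this order.

- Since $\nabla H\neq0$ on $\mathcal K$, there is $\tau_1>0$ with $H(\xi(\varepsilon_0,\tau))\ge H_1+1$ for all $\tau\ge\tau_1$.
- Let $\omega^*$ be a polar angle of $\xi^+$ with $\omega^*>\max_\varepsilon\omega(\varepsilon,\tau_1)$.
- Let $\tau_2>\tau_1$ satisfy $\min_\varepsilon\omega(\varepsilon,\tau_2)>\omega^*$.

On the rectangle $Q=[0,\varepsilon_0]\times[\tau_1,\tau_2]$, the function $H(\xi(\varepsilon,\tau))-H_1$ is negative on the side $\varepsilon=0$ and positive on the side $\varepsilon=\varepsilon_0$. The function $\omega-\omega^*$ is negative on the side $\tau=\tau_1$ and positive on the side $\tau=\tau_2$.

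*Step 4. Closing the orbit.* For $(\varepsilon,\tau)\in Q$ and a large integer $N$, define

$$\xi^{(0)}=\xi^-(\varepsilon),\qquad\xi^{(i+1)}=\xi^{(i)}+\Theta\Big(\frac\tau NV_\varepsilon(\xi^{(i)})\Big)\quad(0\le i<N). \tag{20}$$

On a compact neighborhood of $\mathcal K$, the fields $V_\varepsilon$ are uniformly bounded and uniformly Lipschitz. There (20) differs from an Euler step of length $\tau/N$ by $o(1/N)$, uniformly. By the discrete Gronwall inequality, for large $N$ the points $\xi^{(i)}$ are well defined, they depend continuously on $(\varepsilon,\tau)$, and

$$\sup_{(\varepsilon,\tau)\in Q}\ \max_{0\le i\le N}\big\|\xi^{(i)}-\xi(\varepsilon,i\tau/N)\big\|\to0\qquad(N\to\infty).$$

In particular, $\xi^{(N)}$ has a continuous polar angle $\omega_N$ which converges to $\omega$ uniformly on $Q$.

Fix $N$ so large that $H(\xi^{(N)})-H_1$ and $\omega_N-\omega^*$ have, on the sides of $Q$, the strict signs found in Step 3. We also require that $|H(\xi^{(i)})-H(\xi(\varepsilon,i\tau/N))|\le\frac12$ for all $i$, throughout $Q$.

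By the Poincaré–Miranda theorem [10], two continuous functions on a rectangle with these sign patterns have a common zero $(\varepsilon,\tau)$. The strict sign on the side $\varepsilon=0$ shows that $\varepsilon>0$. At this zero, $\xi^{(N)}$ and $\xi^+$ lie on the same ray and on the same level set of $H$. Hence $\xi^{(N)}=\xi^+$.

Since $H$ is nondecreasing along the flow,

$$H(\xi^{(i)})\le H(\xi(\varepsilon,\tau))+\tfrac12\le H(\xi^{(N)})+1=H_1+1 .$$

So $\chi(H(\xi^{(i)}))=1$ for all $i$, and (20) has the form (19). Consequently

$$\xi^+=\xi^{(N)}\mapsto\xi^{(N-1)}\mapsto\dots\mapsto\xi^{(0)}=\xi^-(\varepsilon)\mapsto\xi^+$$

is an orbit of GPPA for $T_\varepsilon$, with $N$ steps of size $\gamma_k=\tau/N$ followed by one of size $\gamma_k=\sigma$. We repeat these sizes periodically. By uniqueness of the steps, GPPA started at $p$ generates exactly this orbit. It is nonconstant because $H(\xi^-(\varepsilon))<H(\xi^+)$. □

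We turn to the parameters. As for the quadratic method [3], the obstruction is a rotation.

PROPOSITION 2: *Let $\varphi\in\Phi_4$, $z=(1,1)$ and $T(x)=A(x-z)$. Then $S^*=\{z\}$. If $\sum_k\lambda_k^{-2}<\infty$ and $x^0\ne z$, the sequence generated by GPPA does not converge to $z$.*

*Proof:* We have $T(x)=(1-x_2,x_1-1)$. A solution has $x_1\ge1$, so complementarity gives $x_2=1$ and then $x_1=1$. The sequence exists by Theorem 1.

Suppose that $x^k\to z$, and put $D_k=d_\psi(z,x^k)$. Then $t^k_j\to1$. Near $t=1$ we have $0\le a(t),b(t)\le Cg(t)^2$ by (4). Using (6), (5) and Lemma 1(i), we find $k_0$ and $C',C''$ such that, for $k>k_0$,

$$D_{k-1}-D_k\le C'\gamma_k^2\|x^k-z\|^2\le C''\gamma_k^2D_k .$$

Hence $D_{k_0}\le D_k\prod_{i>k_0}(1+C''\gamma_i^2)$. The product is finite and $D_k\to0$, so $x^{k_0}=z$. By (5), $x^k=z$ implies $x^{k-1}=z$. Therefore $x^0=z$, a contradiction. □

The next theorem collects the results. We say that a kernel and a sequence $\{\lambda_k\}$ form a *convergent pair* if GPPA is well defined and converges to a point of $S^*$ for every $n$, every maximal monotone $T$ satisfying (1) with $S^*\ne\emptyset$, and every $x^0>0$.

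THEOREM 4: *For $\varphi\in\Phi$, the following statements are equivalent.*

*i) $\varphi\in\Phi_4$.*

*ii) $\varphi$ forms a convergent pair with every positive sequence $\lambda_k=O(\sqrt{k\log k})$.*

*iii) $\varphi$ forms a convergent pair with every bounded positive sequence $\{\lambda_k\}$.*

*iv) GPPA has no nonconstant periodic orbit when $T$ is affine and strongly monotone in $\mathbf R^2$ and $\{\lambda_k\}$ is periodic.*

*If they hold, then $\varphi$ and $\lambda_k=(k+2)^p\log^q(k+2)$, with $p,q\in\mathbf R$, form a convergent pair if and only if $\sum_k\lambda_k^{-2}=\infty$.*

*Proof:* Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). Strongly monotone affine problems have solutions, so (iii) implies (iv). Theorem 3 shows that (iv) implies (i).

For the given $\lambda_k$, the series $\sum_k\lambda_k^{-2}$ diverges exactly when $p<\frac12$, or $p=\frac12$ and $q\le\frac12$. These are exactly the cases in which (7) holds. The last assertion therefore follows from Theorem 2 and Proposition 2. □

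*Remark 3:* Two questions are not settled here. The orbit in Theorem 3 may use two values of $\lambda_k$, so we do not claim that (3) is necessary when only constant parameters are allowed. Nor do we claim that $\sum_k\lambda_k^{-2}=\infty$ is sufficient for sequences that violate (7).
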